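# ON THE OPTIMAL ATTENTION LAYER FOR LINEAR DYNAMICAL SYSTEMS: A PROOF BY ALTERNATING SIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of a theorem of Vladarean, Zhang and Sra. For noisy linear dynamical systems and tokens of window size one, the theorem says that the optimal linear attention layer performs one step of Gradient Descent. We observe that negating every other observation preserves the law of a trajectory. This map fixes the target and the Gradient Descent term of the prediction, and it negates the rest. The loss therefore splits into two mean squares, from which the optimum can be read off. The argument needs no covariance formulas, Gaussian moment expansions or optimality conditions. It also covers symmetric non-Gaussian noise and identifies every global minimizer.

## 1 INTRODUCTION

This paper concerns in-context learning (ICL) from the output of a linear dynamical system (LDS),

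$$
\begin{cases}
\boldsymbol x_{t+1}=\boldsymbol A\boldsymbol x_t+\boldsymbol w_t,\\
y_t=\boldsymbol c^\top\boldsymbol x_t+v_t,
\end{cases}
\qquad t\ge 0. \tag{1}
$$

The pair $(\boldsymbol A,\boldsymbol c)$ is hidden and is redrawn for each sequence. A learner sees $y_1,\dots,y_{T-1}$ and must predict $y_T$.

Vladarean et al. (2026, Theorem 4.1) found the best single layer of linear attention for this task when each token holds two consecutive observations. The layer takes one step of Gradient Descent (GD) on the least-squares objective of order-one autoregression, AR(1). Since its prediction is cubic in the observations, the loss contains sixth moments of a dependent sequence. Their proof handles these by unrolling (1) and applying Isserlis' theorem.

We show that one symmetry of the whole trajectory replaces this moment analysis. We make two contributions.

**C1.** We prove the optimality theorem, with the same weights, for every context length and state dimension (Theorem 4.1(a)). The proof consists of a change of signs in (1), recorded in Lemma 4.1, and the identity $(u+r)^2+(u-r)^2=2u^2+2r^2$. It does not use Gaussianity, stability or observability.

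**C2.** From the same calculation we obtain all global minimizers (Theorem 4.1(b)). They all compute the same predictor, which makes precise the sense in which the optimum is unique.

## 2 RELATED LITERATURE

We summarize the closest work here and compare proofs in Section 4.1.

**ICL with i.i.d. data.** Von Oswald et al. (2023) constructed a linear attention layer that takes a GD step for linear regression. Mahankali et al. (2023), Ahn et al. (2023) and Zhang et al. (2024) proved that such a step, possibly preconditioned, is optimal for Gaussian data. Of these, Mahankali et al. are closest to our argument. They discard terms of odd degree in the labels by symmetry, and they write the excess loss as a squared distance to the GD predictor. We adapt both ideas to dependent data. The reduction to effective parameters in (3) is standard in this literature.

**ICL with dynamical data.** Sander et al. (2024) study optimal layers for noiseless autoregressive sequences. Cole et al. (2025) give approximation bounds and a depth separation for noisy, fully observed systems. Zhou et al. (2025) quantify the gap between linear attention and the optimal forecast of an autoregressive process. For the partially observed model (1), the optimal weights are due to Vladarean et al. (2026), as is the insight that symmetry of the law of $\boldsymbol A$ causes cancellations by parity. Theirs is the only earlier proof known to us.

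**Sign symmetries in time series.** Alternating the signs of a series to reverse the sign of its dynamics is a classical device. See, for example, the mirror-image properties of ARMA estimators in Cryer et al. (1989). Our contribution is its application to the attention loss.

## 3 PROBLEM FORMULATION & ASSUMPTIONS

**Notation.** Fix $T\ge3$, so that the context is nonempty, and put $n:=T-2$. The standard basis of $\mathbb R^2$ is $\boldsymbol e_1,\boldsymbol e_2$. Equality in law is written $\overset{\mathrm d}{=}$, and a random element $\xi$ is *symmetric* if $-\xi\overset{\mathrm d}{=}\xi$.

**Tokens and architecture.** We use the model of Vladarean et al. (2026) with window size one. The context tokens are $\boldsymbol s_i=(y_i,y_{i+1})^\top$ for $1\le i\le n$, and the query is $\boldsymbol q=(y_{T-1},0)^\top$. The parameters $\theta=(\boldsymbol W_{QK},\boldsymbol W_V)$ are two arbitrary real $2\times2$ matrices. The prediction is

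$$
\hat y_\theta:=\boldsymbol e_2^\top\Big(\boldsymbol q+\frac1n\boldsymbol W_V^\top\sum_{i=1}^n\boldsymbol s_i\boldsymbol s_i^\top\boldsymbol W_{QK}^\top\boldsymbol q\Big). \tag{2}
$$

Only the last column $\boldsymbol b:=\boldsymbol W_V\boldsymbol e_2$ of $\boldsymbol W_V$ and the first row $\boldsymbol z^\top:=\boldsymbol e_1^\top\boldsymbol W_{QK}$ of $\boldsymbol W_{QK}$ enter (2):

$$
\hat y_\theta=\frac{y_{T-1}}n\sum_{i=1}^n(b_1y_i+b_2y_{i+1})(z_1y_i+z_2y_{i+1}). \tag{3}
$$

**The GD predictor.** Take one GD step of size $\eta$ from $w=0$ on the AR(1) objective $\frac1{2n}\sum_{i=1}^n(y_{i+1}-wy_i)^2$. The resulting forecast $wy_{T-1}$ equals $\eta G$, where

$$
G:=\frac{y_{T-1}}n\sum_{i=1}^ny_iy_{i+1}. \tag{4}
$$

**Data distribution and loss function.** The in-context loss averages over the system, the initial state and the noise:

$$
\mathcal L(\theta):=\tfrac12\,\mathbb E\big[(\hat y_\theta-y_T)^2\big]\in[0,\infty]. \tag{5}
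$$

**Assumption 3.1** (LDS family). *The inputs $\boldsymbol A,\boldsymbol c,\boldsymbol x_0,\boldsymbol w_0,\boldsymbol w_1,\dots,v_0,v_1,\dots$ are mutually independent. All of them, except possibly $\boldsymbol c$, are symmetric. Each $v_t$ has a density.*

The setting of Vladarean et al. is a special case. There the inputs are independent, $\boldsymbol A$ is centrally symmetric, and $\boldsymbol x_0,\boldsymbol w_t,v_t$ are centered Gaussians with $\operatorname{Var}(v_t)>0$.

**Assumption 3.2** (Integrability). *Both $\mathbb E[G^2]$ and $\mathbb E[y_T^2]$ are finite.*

This is implicit in the original theorem. The quantity $n^2\,\mathbb E[G^2]$ is the denominator of its optimal weight. If that is finite and $\mathbb E[y_T^2]=\infty$, then identity (10) below gives $\mathcal L\equiv\infty$, and there is nothing to minimize.

## 4 OPTIMAL PARAMETER CONFIGURATIONS

We first state the symmetry and then the theorem. Appendix A contains the complete proofs.

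**Lemma 4.1.** *Under Assumption 3.1, $\big((-1)^{T-t}y_t\big)_{t=1}^T\overset{\mathrm d}{=}(y_t)_{t=1}^T$.*

For i.i.d. regression, one can negate the labels and keep the covariates. That operation is unavailable here, because the label of one token is the covariate of the next. Alternating the signs is a substitute for it. Each context token becomes $\pm(y_i,-y_{i+1})^\top$, and the outer sign cancels in $\boldsymbol s_i\boldsymbol s_i^\top$.

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, the number*

$$
\eta:=\frac{\mathbb E[Gy_T]}{\mathbb E[G^2]}
=\frac{(T-2)\,\mathbb E\big[y_{T-1}y_T\sum_{i=1}^{T-2}y_iy_{i+1}\big]}{\mathbb E\big[y_{T-1}^2\big(\sum_{i=1}^{T-2}y_iy_{i+1}\big)^2\big]} \tag{6}
$$

*is well defined, and the following statements hold.*

*(a) For every $\lambda\neq0$, the loss $\mathcal L$ is globally minimized by*

$$
\boldsymbol W_{QK}^\star=\frac1\lambda\begin{bmatrix}\eta&0\\0&0\end{bmatrix},\qquad
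\boldsymbol W_V^\star=\lambda\begin{bmatrix}0&0\\0&1\end{bmatrix}. \tag{7}
$$

*(b) Every global minimizer computes the GD predictor $\eta G$. If $\eta\ne0$, the global minimizers are exactly the parameters satisfying*

$$
(\boldsymbol b,\boldsymbol z)=\Big(\lambda\boldsymbol e_2,\frac\eta\lambda\boldsymbol e_1\Big)
\quad\text{or}\quad
(\boldsymbol b,\boldsymbol z)=\Big(\lambda\boldsymbol e_1,\frac\eta\lambda\boldsymbol e_2\Big)
\quad\text{for some }\lambda\ne0. \tag{8}
$$

*If $\eta=0$, they are exactly the parameters with $\boldsymbol b=\boldsymbol 0$ or $\boldsymbol z=\boldsymbol 0$.*

The proof expands the product in (3). The mixed terms give a multiple of $G$, and the squares give a remainder. Alternating the signs fixes $G$ and $y_T$ but negates the remainder, so the remainder can only increase the loss. What is left is a least-squares problem in one variable.

### 4.1 DISCUSSION

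Part (a) is the result proved by Vladarean et al. (2026). Their argument has three stages:

1. They derive a formula for $\mathbb E[y_iy_j]$ by conditioning and unrolling the system (their Lemmas D.1 and D.2).
2. They expand fourth and sixth moments into 3 and 15 pairings by Isserlis' theorem. They then apply $\boldsymbol A\mapsto-\boldsymbol A$ term by term to show that moments with odd index sum vanish (their Lemma D.3).
3. They lift the loss to a convex function of $\boldsymbol b\boldsymbol z^\top$, compute its gradient, and check that it vanishes at the proposed weights (their Appendices D.3 and D.4).

Lemma 4.1 replaces the first two stages by applying $\boldsymbol A\mapsto-\boldsymbol A$ to the recursion itself, before any expectation is taken. The splitting (10) replaces the third, and it produces the optimal weights without a candidate being known in advance.

The original statement describes the optimum up to rescaling, and its proof verifies that these weights are optimal. Part (b) supplies the converse. The optimal predictor is unique. For $\eta\neq0$, the weights have exactly two freedoms besides rescaling: the entries absent from (3) are arbitrary, and the two linear factors in (3) can be exchanged.

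## 5 LIMITATIONS & FUTURE DIRECTIONS

Like the original theorem, ours concerns window size one and a symmetric law for $\boldsymbol A$. Lemma 4.1 does not depend on the tokens, so for any window the prediction still splits into an even and an odd part under the sign change. For window size one, the even part is itself the output of a single attention head. Our argument gives no such guarantee for larger windows, and it does not determine their optimal weights.

## A SECTION 4 PROOFS

### A.1 PRELIMINARIES

The vector $(y_t)_{t=1}^T$ has a density, since it is the sum of $(v_t)_{t=1}^T$, which has one, and an independent vector. The zero set of a nonzero polynomial has Lebesgue measure zero. Hence a nonzero polynomial in $y_1,\dots,y_T$ is almost surely nonzero. In particular $\mathbb E[G^2]>0$, and by Assumption 3.2 and the Cauchy–Schwarz inequality, $\eta$ is well defined.

### A.2 PROOF OF LEMMA 4.1

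**Proof.** Let $\varepsilon_t:=(-1)^{T-t}$. Since $\varepsilon_{t+1}=-\varepsilon_t$, system (1) gives

$$
\varepsilon_{t+1}\boldsymbol x_{t+1}=(-\boldsymbol A)(\varepsilon_t\boldsymbol x_t)+\varepsilon_{t+1}\boldsymbol w_t,
\qquad
\varepsilon_ty_t=\boldsymbol c^\top(\varepsilon_t\boldsymbol x_t)+\varepsilon_tv_t.
$$

Thus $(\varepsilon_ty_t)_t$ is the output of (1) for the inputs $-\boldsymbol A$, $\boldsymbol c$, $\varepsilon_0\boldsymbol x_0$, $(\varepsilon_{t+1}\boldsymbol w_t)_t$ and $(\varepsilon_tv_t)_t$. By independence and symmetry, these have the same joint law as the original inputs. $\square$

### A.3 PROOF OF THEOREM 4.1

**Proof of (a).** Expanding (3) gives $\hat y_\theta=\alpha G+R$, where

$$
\alpha:=b_1z_2+b_2z_1,\qquad
R:=\frac{y_{T-1}}n\sum_{i=1}^n\big(b_1z_1\,y_i^2+b_2z_2\,y_{i+1}^2\big). \tag{9}
$$

The sign change of Lemma 4.1 fixes $y_T$ and every square $y_i^2$. It negates $y_{T-1}$ and every product $y_iy_{i+1}$. It therefore fixes $U:=\alpha G-y_T$ and negates $R$, so $U+R\overset{\mathrm d}{=}U-R$. Consequently,

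$$
2\mathcal L(\theta)=\tfrac12\,\mathbb E\big[(U+R)^2+(U-R)^2\big]
=\mathbb E\big[(\alpha G-y_T)^2\big]+\mathbb E[R^2]. \tag{10}
$$

All integrands are nonnegative, so (10) holds in $[0,\infty]$ without any moment assumption.

The first term on the right equals $(\alpha-\eta)^2\,\mathbb E[G^2]$ plus a finite constant independent of $\theta$. The second term is nonnegative. The weights (7) have $\alpha=\eta$ and $R=0$, so they minimize both terms. $\square$

**Proof of (b).** By (10) and part (a), $\theta$ is a global minimizer if and only if $\alpha=\eta$ and $R=0$ almost surely. In the polynomial $nR$, the monomial $y_1^2y_{T-1}$ has coefficient $b_1z_1$, and $y_{T-1}^3$ has coefficient $b_2z_2$. By Appendix A.1, optimality is therefore equivalent to

$$
b_1z_1=0,\qquad b_2z_2=0,\qquad b_1z_2+b_2z_1=\eta.
$$

These equations give $\hat y_\theta=\eta G$. They say precisely that

$$
(b_1X+b_2Y)(z_1X+z_2Y)=\eta XY\quad\text{in }\mathbb R[X,Y].
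$$

If $\eta\ne0$, one factor is a nonzero multiple of $X$ and the other is a nonzero multiple of $Y$, which gives (8). If $\eta=0$, one factor is zero. $\square$
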